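# How far can the imprecise Dirichlet process be enlarged? The priors covered by its rank-sum test and their probability of ties

Claude

*Autonomous unpublished manuscript*

**Abstract.** The imprecise Dirichlet process (IDP) of strength $s$ gives lower and upper posterior probabilities for the hypothesis $P(X\le Y)>c$. Rank tests are typically applied to samples without ties, yet every prior in the IDP ties two observations with probability at least $1/(1+s)$. We ask how much of this commitment can be removed by adding priors to the class without changing its bounds, for any $c$ and any sample sizes. We identify the largest such class, and we bound from both sides the supremum $u(n,s)$ of the probabilities that its members give to $n\ge2$ distinct observations. For $s\ge1$, $-\log u(n,s)$ lies between constant multiples of $\log^2(1+n/s)+ne^{-Cs}$ and $\log^2(1+n/s)+ne^{-\kappa s}$, where all constants are absolute. For $s\le1$ it is of order $n\log(2/s)$. For the IDP itself the order is $n\log(1+n/s)$. In particular, for large $s$ the probability of a tie can be lowered from order $1/s$ to order $1/s^2$, and no further.

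## 1. Introduction

The Dirichlet process (DP) of Ferguson (1973) predicts the next observation by mixing the empirical distribution with a base measure. Benavoli, Mangili, Ruggeri and Zaffalon (2014), hereafter BMRZ, avoid choosing this measure by keeping all the DPs of a given strength $s$. Their imprecise Dirichlet process (IDP) extends the model of Walley (1996) to general sample spaces. It leads to a rank-sum test on $P(X\le Y)$ that decides only when all the priors in the class agree.

Such an agreement is as convincing as the class is wide, and in one respect the IDP is narrow. Each of its priors gives probability at least $1/(1+s)$ to $X_1=X_2$. This is about $0.71$ for the recommended $s=\sqrt2-1$, although the test is derived for data without ties. The objection would disappear if the same posterior bounds also held for priors that do not expect ties. This paper determines to what extent they do.

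Several earlier results relate a prior to its predictive rule. Lo (1991) characterized the DP by the linear form of this rule. For categorical data, de Cooman et al. (2009, 2015) studied inference systems that share the one-step predictions of Walley's model. Those predictions bound the probability of every set, including an observed singleton, and so they force ties at once.

A rank test only involves half-lines, and for $s\ge1$ the bounds on half-lines leave room for a predictive distribution without atoms. For $s=1$, a prior without ties that obeyed them would satisfy the assumption $A_n$ of Hill (1968). Hill proved that $A_n$ is impossible under countable additivity, and Lane and Sudderth (1978) obtained it with finitely additive priors. This impossibility is qualitative, and it concerns exact equalities that are lost when $s>1$. In the other direction, Berti et al. (2009) showed that certain priors absolutely continuous with respect to a DP predict within order $1/n$ of the empirical distribution. We know of no published lower bound on the probability of ties under the half-line bounds with $s>1$.

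We first show that the largest class with the same rank-sum bounds as the IDP is described by the half-line bounds alone. Our main result then estimates, for every $n$ and $s$, the largest probability that this class gives to $n$ distinct observations. Explicit priors improve greatly on the IDP, and a lower bound shows that they are optimal up to the values of absolute constants. One consequence is that a sample of size $n$ can be likely to have no ties only if $s$ is at least of order $n$. At that strength the posterior imprecision no longer vanishes.

## 2. Dirichlet process and the IDP test

A prior $\mu$ is a countably additive law for a random probability measure $P$ on $\mathbb R$, with distribution function $F$. Given $P$, the observations $X_1,X_2,\dots$ are i.i.d. from $P$. We write $\mathcal P$ and $\mathcal E$ for probability and expectation in this model, and set

$$
N_n(x)=\#\{i\le n:X_i\le x\},\qquad F_n=N_n/n,\qquad Q_n(x)=\mathcal E[F(x)\mid X^n],
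$$

where $X^n=(X_1,\dots,X_n)$. The letters $\kappa$ and $C$ denote positive absolute constants, which may change between occurrences.

The IDP is the class of all $Dp(s,\alpha^*)$ with $s>0$ fixed and $\alpha^*$ arbitrary. We use the following known facts.

**(a)** Suppose an urn starts with mass one at each of $X_1,\dots,X_n$ and mass $s$ at a further point $z$, and each draw adds mass one at the point drawn. The empirical distribution of the draws converges a.s. to $w_0\delta_z+\sum_iw_i\delta_{X_i}$, where $(w_0,\dots,w_n)\sim Dir(s,1,\dots,1)$ (Blackwell and MacQueen, 1973).

**(b)** Under $Dp(s,\alpha^*)$, the first $n$ observations are distinct with probability at most $\prod_{i=1}^{n-1}s/(s+i)$, with equality when $\alpha^*$ has no atoms. For $n\ge2$, minus the logarithm of this product is of order $n\log(1+n/s)$.

**(c)** Let $Y_1,Y_2,\dots$ be a second sample, with distribution function $G$, and let $\theta=P(X\le Y)=\int F\,dG$. Given $X^{n_1}$ and $Y^{n_2}$, take independent $Dir(s,1,\dots,1)$ vectors $(w_0,\dots,w_{n_1})$ and $(v_0,\dots,v_{n_2})$, and put

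$$
F_-=\sum_{i\ge1}w_iI_{[X_i,\infty)},\quad F_+=F_-+w_0,\quad \theta_-=\sum_{j\ge1}v_jF_-(Y_j),\quad \theta_+=v_0+\sum_{j\ge1}v_jF_+(Y_j).
$$

The IDP lower and upper probabilities of $\theta>c$ are $\Pr(\theta_->c)$ and $\Pr(\theta_+>c)$, where $\Pr$ refers to the weights (BMRZ, Theorem 3 and Corollary 1; we count a tie between the samples as $X\le Y$). The test at level $\gamma$ is determinate when both or neither of them exceed $1-\gamma$.

## 3. Priors covered by the test

**Definition 1.** *A pair $(\mu_1,\mu_2)$ of independent priors for $F$ and $G$ is covered at $c$ if, for all $n_1,n_2\ge1$, almost surely*

$$
\Pr(\theta_->c)\le\mathcal P(\theta>c\mid X^{n_1},Y^{n_2})\le\Pr(\theta_+>c).
$$

Equivalently, at every level, a determinate IDP decision is almost surely also the Bayes decision under $(\mu_1,\mu_2)$.

**Definition 2.** *A prior is $s$-compatible if, for every $n\ge1$, almost surely*

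$$
\frac{N_n(x)}{n+s}\le Q_n(x)\le\frac{N_n(x)+s}{n+s}\qquad\text{for all }x.\tag{1}
$$

*We denote the class of these priors by $\mathcal T_s^*$.*

The class $\mathcal T_s^*$ contains the IDP and increases with $s$. Condition (1) implies

$$
n\sup_x|Q_n(x)-F_n(x)|\le s\qquad\text{a.s., for every }n.\tag{2}
$$

**Theorem 1.** *Let $s>0$.*

1. *If $\mu_1,\mu_2\in\mathcal T_s^*$, the pair is covered at every $c\in[0,1]$.*
2. *If $\mu_2$ has full weak support and the pair is covered at every $c\in[0,1]$, then $\mu_1\in\mathcal T_s^*$.*
3. *If $\mu_2$ has full weak support and the pair is covered at $c=1/2$, then $\mu_1$ satisfies (2) with $2s$ in place of $s$.*

All proofs are in the Appendix. The IDP contains priors of full weak support. Hence $\mathcal T_s^*$ is the largest class that contains the IDP and whose pairs are all covered at every $c$.

## 4. Prior ignorance about ties

The upper prior probability of a sample without ties, under the enlarged model, is

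$$
u(n,s)=\sup_{\mu\in\mathcal T_s^*}\mathcal P(X_1,\dots,X_n\text{ are distinct}).
$$

Complete ignorance would give $u(n,s)=1$, while the IDP gives the product in (b).

**Theorem 2.** *There are absolute constants $\kappa,C>0$ such that, for all $n\ge2$ and $s\ge1$,*

$$
\kappa\Big[\log^2\Big(1+\frac ns\Big)+ne^{-Cs}\Big]\le-\log u(n,s)\le C\Big[\log^2\Big(1+\frac ns\Big)+ne^{-\kappa s}\Big],\tag{3}
$$

*and, for all $n\ge2$ and $0<s\le1$,*

$$
\kappa\,n\log(2/s)\le-\log u(n,s)\le C\,n\log(2/s).\tag{4}
$$

For $s\ge1$ there are three regimes.

| Sample size | IDP | Largest class $\mathcal T_s^*$ |
|---|---|---|
| $2\le n\le s$ | $n^2/s$ | $n^2/s^2$ |
| $2s\le n\le e^{\kappa s}$ | $n\log(n/s)$ | $\log^2(n/s)$ |
| $n\ge e^{Cs}$ | $n\log n$ | between $ne^{-Cs}$ and $ne^{-\kappa s}$ |

*Table 1. Order of minus the logarithm of the upper probability of no ties.*

Taking $n=2$ shows that, for $s\ge1$, the infimum of $\mathcal P(X_1=X_2)$ over $\mathcal T_s^*$ is of order $s^{-2}$. The exponential part of the lower bound uses only (2), so it also applies when coverage is required only at the usual threshold.

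**Corollary 1.** *Let $s>0$. If $\mu_2$ has full weak support and $(\mu_1,\mu_2)$ is covered at $c=1/2$, then under $\mu_1$*

$$
\mathcal P(X_1,\dots,X_n\text{ are distinct})\le\exp\{-(n-1)e^{-C(1+s)}\}.
$$

### 4.1 Priors with few ties

We build priors from *blocks*, which are disjoint intervals in increasing order. The masses of the blocks are drawn from a top-level prior, and each mass is spread inside its block according to an independent prior.

A *tree of depth $0$* is a fixed point mass. A *tree of depth $d$* has two blocks with $Dir(1,1)$ masses, each a tree of depth $d-1$. This is a finite Pólya tree (Lavine, 1992). Two observations from it coincide with probability $(2/3)^d$.

A *chain of rate $\lambda$* has blocks whose consecutive log mass ratios are i.i.d. with density $\frac\lambda2e^{-\lambda|\eta|}$.

*Example 1.* Let $s\ge1$ and $L=\lfloor s\rfloor$. Take $L$ blocks with $Dir(1,\dots,1)$ masses, and let block $i$ be a tree of depth $\min(i-1,L-i)$. The probability of a tie is at most $12/(L(L+1))$, and it comes mostly from the outer blocks.

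*Example 2.* Let $s>0$ and $B\ge1$. Take three blocks with $Dir(s/3,s/3,s/3)$ masses. The outer two are single points. The middle one is a chain of rate $\lambda=\min(s,1)/6$ with $B$ blocks, each a tree of depth $d=\lfloor s/6\rfloor$.

**Lemma 1.** *The priors of Examples 1 and 2 are $s$-compatible.*

These priors give the upper bounds in (3) and (4), with $B$ chosen according to $n$ and $s$.

### 4.2 Why ties cannot be avoided

Cut $\mathbb R$ at $x_1<\dots<x_{K-1}$ into $K$ right-closed cells, with masses $m=(m_1,\dots,m_K)$. Write $D_j=m_j\,\partial/\partial m_j$, with $D_j=0$ when $m_j=0$.

A *field* is a bounded map $U:[0,\infty)^K\to\mathbb R^K$ with two properties. It is invariant under multiplication of $m$ by positive constants. On each set of vectors with a given support, it is $C^1$ with bounded derivatives $D_kU_j$. Its *divergence* is $\operatorname{div}U=\sum_jD_jU_j$. Formulas written for $\sum_jm_j=1$ are extended by scale invariance.

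**Lemma 2.** *Under (2), every field satisfies*

$$
\mathcal E[\operatorname{div}U]\le s\,\mathcal E\sum_{g<K}|U_{g+1}-U_g|.\tag{5}
$$

*Under (1), every field with $0\le U_1\le\dots\le U_K$ satisfies*

$$
\mathcal E[\operatorname{div}U]\le s\,\mathcal E\sum_jm_jU_j.\tag{6}
$$

A *rule* is a field $V$ with $0\le V_1\le\dots\le V_K\le1$ and with $V_j(m)=0$ whenever $m_1=\dots=m_j=0$. Let

$$
H(m)=\log\frac{\sum_jm_j}{\max_jm_j},\qquad H(0)=0.
$$

**Lemma 3.** *Let $m$ be any random vector in $[0,\infty)^K$. If $E[\operatorname{div}V(m)]\le\Lambda$ for every rule $V$, then $E[H(m)]\le5400\Lambda+1$.*

The bound does not depend on $K$. We apply it between consecutive observations to get the term $ne^{-Cs}$. We apply it in a tail of mass about $1/s$, where (6) is much stronger than (5), to get the term $\log^2(1+n/s)$.

The proof of Lemma 3 accumulates a gain along a biased random path in a binary tree. This device is related to the Riesz products of Halász (1981), and to the tree arguments used in differential privacy by Ghazi et al. (2023), Bairaktari et al. (2026) and Harrison and Leeman (2026). A fixed tree does not suffice here, since the mass can be spread in small pieces along a single branch. We therefore draw the tree from a small power of the masses and iterate over that power.

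### 4.3 Choice of the prior strength $s$

For $s<1$, condition (1) makes $Q_k$ jump by at least $(1-s)/(k+s)$ at each observation. Therefore

$$
u(n,s)\le\prod_{k=1}^{n-1}\frac{s(k+1)}{k+s}\le(2s)^{n-1}.\tag{7}
$$

For $s=\sqrt2-1$ and $n=20$, a setting simulated by BMRZ, the product is below $10^{-6}$.

A larger $s$ helps much more in $\mathcal T_s^*$ than in the IDP. To give probability $1/2$ to a sample without ties, a DP needs $s$ of order $n^2$. By Theorem 2, a compatible prior needs $s$ of order $n$, and this order suffices. The width $s/(s+n)$ of the interval in (1) is then bounded away from zero.

## 5. Conclusions

The IDP rank-sum bounds hold for many priors other than DPs, and some of these expect far fewer ties. At any fixed strength, however, all of them make a sample without ties exponentially unlikely as $n$ grows. These results concern Bayesian robustness and make no claim about the frequentist error of the test.

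We have not optimized the constants, and the two exponents in (3) do not match. It remains open whether they can be replaced by a single one, and whether the logarithmic term persists when coverage is required only at $c=1/2$.

## 6. Appendix

***Proof of Theorem 1.*** Write $n=n_1$.

*Part 1.* Condition on $X^n$ and generate the later observations from independent uniforms $\xi_k$ by $X_{k+1}=\inf\{x:Q_k(x)\ge\xi_k\}$. Let $X_i'=X_i$ for $i\le n$, and then

$$
X'_{k+1}=\inf\{x:N'_k(x)/(k+s)\ge\xi_k\},
$$

where $N_k'$ counts the primed sequence and $\inf\emptyset=+\infty$. If $X_i'\ge X_i$ for all $i\le k$, then $N_k'/(k+s)\le Q_k$ by (1), so $X'_{k+1}\ge X_{k+1}$.

The primed sequence is the urn of (a) with $z=+\infty$. Passing to empirical limits couples the posterior of $F$ so that $F\ge F_-$. The urn with $z=-\infty$ gives another coupling, in which $F\le F_+$. Do the same independently for $G$. Since $\int F\,dG$ increases with $F$ and decreases with the distribution function $G$, the posterior of $\theta$ lies stochastically between $\theta_-$ and $\theta_+$.

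*Part 2.* Integrating the inequalities of Definition 1 over $c$ gives

$$
0\le\mathcal E\Big[\int Q_n\,dG\,\Big|\,X^n,Y^{n_2}\Big]-\frac{\sum_jN_n(Y_j)}{(n+s)(n_2+s)}\le\frac s{n+s}+\frac s{n_2+s}.
$$

Let $n_2\to\infty$ and put $h=(n+s)Q_n-N_n$. By martingale convergence and the strong law, for almost every $X^n$ we have $\int h\,dG\in[0,s]$ for $\mu_2$-almost every $G$. These $G$ are weakly dense. Letting $G\to\delta_x$ gives $h(x)\in[0,s]$ at continuity points of $h$, and right-continuity gives (1).

*Part 3.* As $n_2\to\infty$, $\theta_\pm$ converges in probability to $\int F_\pm\,dG$. So for almost every $X^n$ and a weakly dense set of $G$,

$$
\Pr\Big(\int F_-\,dG>\tfrac12\Big)\le\mathcal P\Big(\int F\,dG>\tfrac12\,\Big|\,X^n\Big)\le\Pr\Big(\int F_+\,dG\ge\tfrac12\Big),
$$

where $G$ is held fixed in the middle term.

Let $x$ be a continuity point of $Q_n$ and $N_n$. Under the posterior, $F$ is then a.s. continuous at $x$. For $t\in(1/2,1)$, let $G$ tend to $t\delta_x+(1-t)\delta_{-\infty}$. The three integrals tend to

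$$
tF_-(x),\qquad tF(x),\qquad tF_-(x)+w_0.
$$

If instead $G$ tends to $t\delta_x+(1-t)\delta_{+\infty}$, they tend to

$$
tF_-(x)+(1-t)(1-w_0),\qquad tF(x)+1-t,\qquad tF_+(x)+1-t.
$$

Take $y=1/(2t)$ in the first case and $y=1-1/(2t)$ in the second. For every $y\in(0,1)\setminus\{1/2\}$ we obtain

$$
\Pr(F_-(x)-w_0>y)\le\mathcal P(F(x)\ge y\mid X^n),\qquad \mathcal P(F(x)>y\mid X^n)\le\Pr(F_-(x)+2w_0\ge y).
$$

Integration over $y$ gives $N_n(x)-s\le(n+s)Q_n(x)\le N_n(x)+2s$. This extends to all $x$ by right-continuity, and it implies $n|Q_n-F_n|\le2s$. ∎

***Proof of Lemma 1.*** Put $b_t=(n+t)Q_n-N_n$, so that (1) reads $0\le b_s\le s$. In a block construction, the top-level masses and the distributions inside the blocks remain independent a posteriori. If $x$ lies in block $i$, and $q$ is the predictive distribution function inside that block at $x$, then

$$
b_t(x)=(1-q)\,b_t^{\rm top}(i-1)+q\,b_t^{\rm top}(i)+b_0^{(i)}(x).\tag{8}
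$$

Here $b_t^{\rm top}$ is computed from the block labels, with $b_t^{\rm top}(0)=0$, and $b_0^{(i)}$ is computed from the observations in block $i$.

For $Dir(1,1)$ masses we have $|b_0^{\rm top}|\le1$. By (8) and induction, a tree of depth $d$ has $|b_0|\le d$.

In a chain with block masses $m_i$, the derivative of the log-likelihood with respect to $\eta_i=\log(m_i/m_{i+1})$ is $N_n^{\rm top}(i)-n(m_1+\dots+m_i)$. Integration by parts shows that its posterior mean equals that of $\lambda\operatorname{sign}\eta_i$. Hence $|b_0^{\rm top}|\le\lambda$.

For $Dir(s_1,\dots,s_L)$ masses with total $t$, we have $b_t^{\rm top}(i)=s_1+\dots+s_i$. In Example 1, (8) therefore gives $0\le b_L\le L$, so the prior belongs to $\mathcal T_L^*\subset\mathcal T_s^*$. In Example 2 the middle block has $|b_0|\le\lambda+d\le s/3$, and (8) gives $0\le b_s\le s$. ∎

***Proof of Lemma 2.*** Let $\hat m$ be the empirical cell frequencies and $R_n=n\sum_jU_j(\hat m)(\hat m_j-m_j)$. Conditioning on $X^n$ and summing by parts,

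$$
\mathcal E[R_n]=\mathcal E\sum_{g<K}(U_{g+1}-U_g)(\hat m)\;n(Q_n-F_n)(x_g).\tag{9}
$$

Now condition on $m$. We may replace $U_j(\hat m)$ by $U_j(\hat m)-U_j(m)$ in $\mathcal E[R_n\mid m]$. The field is bounded and differentiable at $m$ within its support, so this difference is $O(|\hat m-m|)$. The variables $n|\hat m-m|^2$ are uniformly integrable. The delta method thus gives

$$
\mathcal E[R_n\mid m]\to\sum_{j,k}\frac{\partial U_j}{\partial m_k}\,(m_jI_{\{j=k\}}-m_jm_k)=\operatorname{div}U(m).
$$

The sum is over the support of $m$, and the last equality uses $\sum_kD_kU_j=0$.

To dominate this convergence, let $M$ be multinomial with parameters $(n-1,m)$ and let $\mathbf e_j$ be the unit vectors. Then

$$
\mathcal E[R_n\mid m]=n\sum_{j,k}m_jm_k\,E[U_j(M+\mathbf e_j)-U_j(M+\mathbf e_k)].
$$

For a constant $C_U$ we have $|U_j(M+\mathbf e_k)-U_j(M)|\le C_U/(M_k+1)$. This follows from boundedness if $M_k=0$, and from the bound on $D_kU_j$ otherwise. Since $E[1/(M_k+1)]\le1/(nm_k)$, we get $|\mathcal E[R_n\mid m]|\le2KC_U$. Hence $\mathcal E[R_n]\to\mathcal E[\operatorname{div}U]$.

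Almost surely $\hat m\to m$ and the two supports eventually agree, so $U(\hat m)\to U(m)$. Inserting (2) in (9) proves (5). Under (1) we have $n(Q_n-F_n)\le s(1-F_n)$. For nonnegative nondecreasing $U$, the sum in (9) is then at most $s\sum_j\hat m_jU_j(\hat m)$, which proves (6). ∎

***Proof of Lemma 3.*** Let $\beta=10^{-6}$ and $\ell=\log(1/\beta)$. Powers of $m$ are taken coordinatewise. We construct a rule $V$ such that, for every $m$,

$$
H(m)\le192\,\ell\operatorname{div}V(m)+\tfrac\beta2H(m^\beta)+\beta.\tag{10}
$$

This suffices. Indeed, $m\mapsto V(m^t)$ is a rule for $t>0$, with divergence $t(\operatorname{div}V)(m^t)$. So the bounded sequence $h_k=\beta^kE[H(m^{\beta^k})]$ satisfies $h_k\le192\ell\Lambda+\frac12h_{k+1}+\beta$. Iteration gives $h_0\le384\ell\Lambda+2\beta\le5400\Lambda+1$.

*Step 1: the rule.* Set $V(0)=0$. Otherwise ignore the cells of zero mass, and start with the interval $I$ of all the remaining cells. While $I$ has at least two cells, do the following.

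- Give the gap between consecutive cells $g$ and $g+1$ of $I$ the weight $a_g=m_g^\beta+m_{g+1}^\beta$. Let $A=A(I)$ be the sum of these weights, and choose gap $g$ with probability $\alpha_g=a_g/A$.
- Let $p=p_g$ be the fraction of the mass of $I$ to the left of this gap. Replace $I$ by its left part $I_-$ with probability $\pi=2p/(1+p)$, and by its right part $I_+$ otherwise.

Let $Z$ be the final cell and put $V_j=\Pr(Z<j)+\frac23\Pr(Z=j)$. This is a rule, because all the transition probabilities have bounded logarithmic derivatives. If the support is a single cell, (10) is trivial, so assume that it is larger.

Write $V^I$ for the procedure started at $I$, and $V^{I,g}$ for the same procedure given its first gap. Then $V_j^{I,g}=\pi V_j^{I_-}$ on $I_-$, and $V_j^{I,g}=\pi+(1-\pi)V_j^{I_+}$ on $I_+$. Since $\frac23p\pi+(1-p)(\frac23+\frac\pi3)=\frac23$, induction gives

$$
\sum_{j\in I}m_jV_j^I=\tfrac23\sum_{j\in I}m_j.\tag{11}
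$$

*Step 2: dependence on the first gap.* Let $q$ be the fraction of the mass of $I$ in the cells up to $j$. With or without conditioning on the first gap,

$$
q\le\Pr(Z\le j)\le\min(1,\sqrt{5q}).\tag{12}
$$

We prove this by induction on the size of $I$. The lower bound follows from $\pi\ge p$. For the upper bound, if $q\le p$ then $\pi\le\sqrt p$ gives $\pi\sqrt{5q/p}\le\sqrt{5q}$. If $q>p$, we may assume $q<1/5$. Put $q'=(q-p)/(1-p)$. Then $q-q'\ge4p/5$, so

$$
\sqrt{5q}-\sqrt{5q'}\ge\frac{\sqrt5\,(q-q')}{2\sqrt q}\ge2p\ge\pi.
$$

Hence $\pi+(1-\pi)\sqrt{5q'}\le\sqrt{5q}$, which proves (12).

The interval in (12) has length at most $\sqrt{5q(1-q)}$. Put $\sigma_j=p_j(1-p_j)$, with value zero at both ends of $I$. Since $V_j=\frac13\Pr(Z\le j-1)+\frac23\Pr(Z\le j)$,

$$
|V_j^{I,g}-V_j^I|\le\tfrac13\sqrt{5\sigma_{j-1}}+\tfrac23\sqrt{5\sigma_j}.\tag{13}
$$

*Step 3: the divergence.* Take divergences over the cells of the interval concerned. Differentiating $V^{I,g}$ and using (11) in $I_-$ and $I_+$ gives

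$$
\operatorname{div}V^{I,g}=\pi\operatorname{div}V^{I_-}+(1-\pi)\operatorname{div}V^{I_+}+\pi'(p)\,p(1-p)\big(\tfrac23-\tfrac13\big).
$$

The last term is at least $\sigma_g/6$, because $\pi'(p)=2/(1+p)^2\ge1/2$.

In $V^I=\sum_g\alpha_gV^{I,g}$, differentiating the $\alpha_g$ contributes the further term

$$
\sum_{j,g}\frac{D_ja_g}A\,(V_j^{I,g}-V_j^I).
$$

Here $D_ja_g=\beta m_j^\beta$ for the at most two gaps next to $j$, and it is zero for the others. By (13), the absolute value of this term is at most

$$
\frac{2\beta}A\sum_jm_j^\beta\Big(\tfrac13\sqrt{5\sigma_{j-1}}+\tfrac23\sqrt{5\sigma_j}\Big)\le3\beta\sum_g\alpha_g\sqrt{\sigma_g}.
$$

Let $T$ be the expected number of steps, and let $\Gamma$ be the expected sum of $\sigma_g$ over the chosen gaps. Unrolling the recursion and using $3\beta\sqrt\sigma\le\sigma/12+27\beta^2$, we find

$$
\operatorname{div}V\ge\Gamma/12-27\beta^2T.\tag{14}
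$$

*Step 4: the mass of the final cell.* Let $\Phi=E\log(\sum_jm_j/m_Z)$, so that $\Phi\ge H(m)$. A step contributes $-\pi\log p-(1-\pi)\log(1-p)$ to $\Phi$, which is at most twice the binary entropy of $p$. With $y=\min(p,1-p)\le2p(1-p)$, this entropy is at most $y\log(e/y)\le2\ell y+\beta^2$. Thus

$$
\Phi\le8\ell\,\Gamma+2\beta^2T.\tag{15}
$$

To bound $T$, define $A(\{j\})=m_j^\beta/2$ for single cells. Choose the gap by applying the inverse distribution function of $(\alpha_g)$ to a uniform variable $\xi$. Both parts then satisfy $A(I_\pm)\le\max(\xi,1-\xi)A(I)$. So each step lowers $\log A$ in conditional mean by at least $1-\log2>1/4$. Initially $A\le2\sum_jm_j^\beta$, and therefore

$$
T\le4\,E\log\frac{4\sum_jm_j^\beta}{m_Z^\beta}\le4\big[\log4+H(m^\beta)+\beta\Phi\big].\tag{16}
$$

By (14) and (15), $\Phi\le96\ell\operatorname{div}V+2600\ell\beta^2T$. Since $2600\ell\beta<1/16$, (16) gives

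$$
(1-\beta^2/4)\,\Phi\le96\ell\operatorname{div}V+\tfrac\beta4\big[\log4+H(m^\beta)\big].
$$

The left side is at least $H(m)/2$, and (10) follows. ∎

***Proof of Theorem 2, lower bounds.*** Fix a compatible prior and a partition into cells. Let $u_k$ be the probability that $X_1,\dots,X_k$ lie in distinct cells. Along a refining sequence of partitions that separates points, $u_n$ increases to the probability of no ties. It is therefore enough to bound $u_n$ uniformly in the partition, and we may assume $u_n>0$.

*Step 1: the exponential term.* This step uses only (2) and holds for all $s>0$. Fix $k\ge0$ and distinct cells $j_1,\dots,j_k$. They divide the other cells into $k+1$ runs, some possibly empty. For a run $I$, put

$$
W=\prod_{i\le k}m_{j_i},\qquad z=\sum_{j\in I}m_j,
$$

and let $m_I$ be $m$ with the coordinates outside $I$ set to zero.

Given a rule $V$, define $U_j=Wz^2(V_j(m_I)-1)$ for $j\in I$, and $U_j=0$ otherwise. Then $\sum_g|U_{g+1}-U_g|\le2Wz^2$. For $j\in I$ and $z>0$,

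$$
D_j(Wz^2)=Wz^2\big(2m_j/z-(k+2)m_j\big).
$$

As $-1\le V_j-1\le0$, we get $\operatorname{div}U\ge Wz^2[(\operatorname{div}V)(m_I)-2]$. By (5),

$$
\mathcal E[Wz^2(\operatorname{div}V)(m_I)]\le(2s+2)\,\mathcal E[Wz^2].
$$

If $\mathcal E[Wz^2]>0$, apply Lemma 3 to $m_I$ under the prior reweighted by $Wz^2$. Since $\sum_{j\in I}m_j^2\ge z^2e^{-2H(m_I)}$, Jensen's inequality gives

$$
\mathcal E\Big[W\sum_{j\in I}m_j^2\Big]\ge\varepsilon\,\mathcal E[Wz^2],\qquad\varepsilon=e^{-C(1+s)}.
$$

This also holds trivially if $\mathcal E[Wz^2]=0$.

Sum over the runs and over all ordered tuples $(j_1,\dots,j_k)$. The left side becomes the probability that the first $k+1$ cells are distinct and that the next one repeats the last. By exchangeability this equals $(u_{k+1}-u_{k+2})/(k+1)$. On the right, $\sum_Iz^2\ge(\sum_Iz)^2/(k+1)$, so the total is at least $\varepsilon u_{k+2}/(k+1)$. Hence $u_{k+2}\le u_{k+1}/(1+\varepsilon)$, and

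$$
-\log u_n\ge(n-1)\,e^{-C(1+s)}.\tag{17}
$$

*Step 2: conditioning on the absence of ties.* Let $s\ge1$ and $1\le k<n$. Write $e_k$ for the $k$th elementary symmetric polynomial. Now let $W=k!\,e_k(m)$, which is the probability of $k$ distinct cells given $m$. Let $\mathcal E_k$ refer to the prior reweighted by $W/u_k$. Where $W>0$, put

$$
\iota_j=\frac{m_j\,e_{k-1}(m_{-j})}{e_k(m)},
$$

with $m_{-j}$ denoting $m$ without its $j$th coordinate. This is the probability, given $m$ and distinctness, that cell $j$ is occupied. Thus

$$
D_jW=W(\iota_j-km_j),\qquad t_k:=1-\frac{u_{k+1}}{u_k}=\mathcal E_k\sum_jm_j\iota_j.
$$

From $k\,e_k(m_{-j})\le e_{k-1}(m_{-j})$ and $1-\iota_j=e_k(m_{-j})/e_k(m)$, we obtain

$$
\iota_j\ge km_j(1-\iota_j).\tag{18}
$$

For any rule $\tilde V$, it follows that $\operatorname{div}(W\tilde V)\ge W[\operatorname{div}\tilde V-k\sum_jm_j\iota_j]$. Then (6) gives

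$$
\mathcal E_k[\operatorname{div}\tilde V]\le s\,\mathcal E_k\sum_jm_j\tilde V_j+kt_k.\tag{19}
$$

*Step 3: a large atom in the tail.* Let $r=\lceil s\rceil$. Given $m$, let $J$ be the highest cell among $r$ independent draws from $m$. Its probabilities are $\rho_i=S_i^r-S_{i-1}^r$, where $S_i=m_1+\dots+m_i$. Let $m^{>i}$ be $m$ with its first $i$ coordinates set to zero.

For a rule $V$, the map $\tilde V(m)=\sum_i\rho_iV(m^{>i})$ is a rule. For $j>i$ we have $D_j\rho_i=-rm_j\rho_i$, and for $j\le i$ we have $V_j(m^{>i})=0$. Consequently

$$
\operatorname{div}\tilde V=\sum_i\rho_i(\operatorname{div}V)(m^{>i})-r\sum_jm_j\tilde V_j .
$$

Moreover,

$$
\sum_jm_j\tilde V_j\le\sum_i\rho_i(1-S_i)\le\frac1{r+1},
$$

because the middle expression is the probability that one more draw is strictly higher than all $r$ earlier ones. By (19),

$$
\mathcal E_k[(\operatorname{div}V)(m^{>J})]\le\frac{s+r}{r+1}+kt_k\le2+kt_k.
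$$

Lemma 3 and Markov's inequality show that $H(m^{>J})\le C(1+kt_k)$ with probability at least $3/4$. Given $m$, the event $1-S_{J-1}\ge1/(2r)$ has probability at least $(1-\frac1{2r})^r\ge1/2$. On this event, either $m_J$ or the total mass of $m^{>J}$ is at least $1/(4r)$. So, for an absolute constant $C_1$, the reweighted prior gives probability at least $1/4$ to

$$
\max_jm_j\ge r^{-1}e^{-C_1(1+kt_k)}.
$$

*Step 4: the logarithmic term.* Put $R=kt_k$, $y=k/r$ and $\varphi(x)=x^2/(1+x)$. By (18), $km_j\iota_j\ge\varphi(km_j)$. Step 3 therefore gives

$$
R\ge\tfrac14\,\varphi\big(ye^{-C_1(1+R)}\big).
$$

If $y\le2$, then either $R\ge1$ or $R\ge\frac14\varphi(ye^{-2C_1})$. In both cases $R\ge\kappa y^2$. If $y>2$, then either $R\ge(\log y)/(2C_1)$ or $R\ge\frac14\varphi(e^{-C_1}\sqrt y)$. In both cases $R\ge\kappa\log(1+y)$. Thus $t_k\ge\kappa\log(1+k/r)/(k+r)$ for every $k$, and

$$
-\log u_n\ge\sum_{k=1}^{n-1}t_k\ge\frac\kappa2\int_0^{n-1}\frac{\log(1+x/r)}{x+r}\,dx=\frac\kappa4\log^2\Big(1+\frac{n-1}r\Big).
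$$

Since $(n-1)/r\ge n/(4s)$, this and (17) prove the lower bound in (3). The lower bound in (4) follows from (7) when $s\le1/4$, and from (17) when $1/4<s\le1$. ∎

***Proof of Theorem 2, upper bounds.*** We use twice the following property of Dirichlet masses. The total mass of a group of blocks is independent of the relative masses within the group. So, given that all $n$ observations fall in the group, they follow the model renormalized to that group.

*Step 1: Example 1.* Let $s\ge1$, and let $D\ge0$ be the least integer with $48n^2(2/3)^D\le L^2$. Suppose that $D\le L/4$. All the observations avoid the first $D$ and the last $D$ blocks with probability

$$
\prod_{i=0}^{n-1}\frac{L-2D+i}{L+i}\ge\exp\{-1-4D\log(1+n/L)\}.\tag{20}
$$

Given this event, two specified observations coincide with probability at most

$$
\frac2{(L-2D)^2}\cdot2\sum_{d\ge D}(2/3)^d\le\frac{48\,(2/3)^D}{L^2}.
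$$

Some tie therefore occurs with conditional probability at most $24n^2(2/3)^D/L^2\le1/2$.

If $D=0$, the product in (20) equals one and $n\le s$. Hence $-\log u(n,s)\le48n^2/L^2\le C\log^2(1+n/s)$.

Whenever $D\ge1$, its minimality gives

$$
n/s>1/14,\qquad D\le C\log(1+n/s).\tag{21}
$$

So for $1\le D\le L/4$, (20) again yields $-\log u(n,s)\le C\log^2(1+n/s)$.

*Step 2: Example 2.* Let $s>0$, $\delta=(2/3)^{d/4}$ and $B=\lceil22n\delta\rceil$. All the observations fall in the middle block with probability

$$
\prod_{i=0}^{n-1}\frac{s/3+i}{s+i}\ge\exp\{-2-2s\log(1+n/s)\}.
$$

From any point of $[-1,1]$, a step with density $\frac\lambda2e^{-\lambda|\eta|}$ stays in $[-1,1]$ with probability at least $\lambda/3$. So with probability at least $(\lambda/3)^B$, every block of the chain has relative mass at most $e^2/B$.

The squared masses in a tree have expected sum $(2/3)^d=\delta^4$. By Markov's inequality, each tree independently has largest mass at most $\sqrt2\,\delta^2$ with probability at least $1/2$.

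When all these events occur, every atom of the middle block has relative mass at most $\sqrt2e^2\delta^2/B\le\delta/(2n)$. Then $n$ draws from this block are distinct with probability at least $\prod_{k<n}(1-k\delta/(2n))\ge e^{-n\delta}$. Altogether,

$$
-\log u(n,s)\le2+2s\log(1+n/s)+(22n\delta+1)\log(6/\lambda)+n\delta.\tag{22}
$$

For $s\le1$, we have $\delta=1$ and $\lambda=s/6$, so (22) is at most $Cn\log(2/s)$. This proves (4).

For $s\ge1$, only the case $D>L/4$ remains. There (21) gives $1\le s\le C\log(1+n/s)$. Since $\lambda=1/6$ and $\delta\le Ce^{-\kappa s}$, (22) gives the upper bound in (3). ∎

***Proof of Corollary 1.*** By part 3 of Theorem 1, $\mu_1$ satisfies (2) with $2s$ in place of $s$. Apply (17), which used only (2), and refine the partition. ∎
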